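# SHARP EFFICIENCY BOUNDS AND HARDNESS FOR A TWO-STAGE STOCHASTIC VARIATIONAL INEQUALITY IN TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order conditions for minimizing the expected Wardrop gap of a traffic flow form a two-stage stochastic variational inequality (SVI). We study it with finitely many scenarios, polynomial link costs of degree at most $p$ with nonnegative random coefficients, and demands independent of these coefficients. The expected total travel time of every solution is at most $((2p+1)/(p+1))^{p+1}$ times that of the best scenario-independent flow. This factor is sharp, even for strict local minimizers of the expected gap. For global minimizers and $p\ge2$, the sharp factor is twice the classical price of anarchy, and so has order $p/\log p$. For every fixed $p\ge2$, solving the SVI to a tolerance given in binary is CLS-hard, and minimizing the expected gap within a factor exponential in the number of links is NP-hard. All lower bounds hold on acyclic networks with many origin-destination pairs, deterministic demands, two scenarios and a single uncertain link.

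**Key words.** stochastic variational inequalities, traffic assignment, expected residual minimization, price of anarchy, computational complexity

**AMS subject classifications.** 90C15, 90C33, 90B20, 68Q17

## 1. Introduction.

Let $\mathcal A$ be the link set of a directed network, $\mathcal W$ a set of origin-destination (OD) pairs, and $\mathcal P_w$ the set of paths of $w\in\mathcal W$. Let $\Upsilon$ and $\Gamma$ be the link-path and OD-path incidence matrices. A random vector $\xi$ with finite support $\Xi_\nu$ determines the demands $d(\xi)\ge0$ and the link costs $r_a(\cdot,\xi)$. The path costs at a path flow $x$ are $R(x,\xi)=\Upsilon^Tr(\Upsilon x,\xi)$. Define
$$D_\xi=\{h\ge0:\Gamma h=d(\xi)\},\qquad D=\{x\ge0:\Gamma x=\mathbb E[d(\xi)]\},$$
$$C(x)=\mathbb E[x^TR(x,\xi)],\qquad S(x)=\mathbb E\Big[\min_{h\in D_\xi}h^TR(x,\xi)\Big].$$
Thus $C(x)$ is the expected total travel time, and $S(x)$ is the expected cost of the routes that are shortest in hindsight. We consider flows that are chosen before $\xi$ is observed by minimizing the expected gap,
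$$\min_{x\in D}\ f(x):=C(x)-S(x).\tag{1.1}$$
The first-order conditions of (1.1) are the two-stage stochastic variational inequality (SVI)
$$-G(x,\lambda)\in\mathcal N_D(x),\tag{1.2}$$
$$-R(x,\xi)\in\mathcal N_{D_\xi}(\lambda(\xi)),\qquad\xi\in\Xi_\nu,\tag{1.3}$$
where $\mathcal N$ denotes the normal cone and
$$G(x,\lambda)=\mathbb E\big[R(x,\xi)+\nabla R(x,\xi)^T(x-\lambda(\xi))\big].$$

Problem (1.2)-(1.3) is the traffic model of Wang and Chen [15, (5.5)-(5.6)], with the multipliers of the demand constraints eliminated. Its derivation follows [4]. Wang and Chen use the Bureau of Public Roads (BPR) costs $t_a(1+0.15(v/c_a(\xi))^p)$ with $p=2,\dots,5$. They note that the SVI is then nonmonotone, and solve large instances by a hybrid projection semismooth Newton algorithm. We ask what a solution of this SVI guarantees about the traffic that it describes, whether a global minimizer of (1.1) guarantees more, and how hard the two are to compute.

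Expected residual minimization was introduced by Chen and Fukushima [3] and applied to traffic in [1, 4, 5, 16]. These papers study existence, convexity in affine cases, and the convergence of approximation schemes. With one scenario, the stationary points of the gap function of a monotone problem are equilibria [10]. Their travel time is then governed by the price of anarchy, which for polynomial costs of degree at most $p$ with nonnegative coefficients is [12]
$$\alpha_p=\big(1-p(p+1)^{-(p+1)/p}\big)^{-1}.$$
The efficiency of traffic under uncertainty has been studied for other equilibrium models [2, 11, 14]. Those results do not apply to (1.2), whose costs depend on the recourse $\lambda$. We know of no earlier travel time bound or complexity classification for (1.2)-(1.3).

The main contribution of this paper is to determine the worst-case efficiency exactly. Let
$$C^*=\min_{x\in D}C(x),\qquad \kappa_p=\Big(\frac{2p+1}{p+1}\Big)^{p+1}.$$
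Suppose that the costs are such polynomials and that the demands are independent of them. Then the supremum of $C(x)/C^*$ over solutions of the SVI is $\kappa_p$. Over global minimizers of (1.1) it is $9/4$ for $p=1$ and $2\alpha_p$ for $p\ge2$ (Theorems 3.1 and 3.2). Replacing (1.1) by its first-order conditions therefore raises the worst case from order $p/\log p$ to order $2^p$.

Table 1: Worst-case values of $C(x)/C^*$, rounded.

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| one scenario [12] | 1.33 | 1.63 | 1.90 | 2.15 | 2.39 |
| global minimizers of (1.1) | 2.25 | 3.25 | 3.79 | 4.30 | 4.79 |
| solutions of (1.2)-(1.3) | 2.25 | 4.63 | 9.38 | 18.90 | 37.97 |

For every fixed $p\ge2$, we also prove that (1.1) is NP-hard to approximate, and that solving the SVI to a tolerance given in binary is CLS-hard (Theorems 4.1 and 4.2). One link with two equally likely, arbitrarily close cost coefficients suffices. All our lower bounds exploit the same feature of the model: the gap can be reduced by congesting routes that other travelers would have preferred in hindsight.

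Section 2 collects basic properties of the SVI. Section 3 proves the efficiency bounds and their sharpness, and section 4 proves the hardness results. Section 5 concludes.

Throughout, $p$ is a positive integer, a bar denotes an expectation, $r_a'$ is the derivative with respect to the flow, and $\|\cdot\|$ is the Euclidean norm. The link flows of $x$ and $\lambda(\xi)$ are $v=\Upsilon x$ and $y(\xi)=\Upsilon\lambda(\xi)$.

## 2. Properties of problem (1.2)-(1.3).

In this section, we relate the SVI to (1.1) and introduce the networks used later. We make the following assumption, which allows BPR costs with link-dependent integer exponents at most $p$.

**ASSUMPTION 2.1.** *The link costs are $r_a(v,\xi)=\sum_{k=0}^pb_{ak}(\xi)v^k$ with $b_{ak}(\xi)\ge0$. The vector $d(\xi)$ is independent of the array $(b_{ak}(\xi))$.*

In terms of link flows, $G(x,\lambda)=\Upsilon^Tg$, where
$$g_a=\mathbb E\big[r_a(v_a,\xi)+r_a'(v_a,\xi)(v_a-y_a(\xi))\big].\tag{2.1}$$

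**PROPOSITION 2.1.** *Let Assumption 2.1 hold.*

*(i) For all $x,z\in D$, we have $0\le S(x)\le z^T\bar R(x)$. In particular, $0\le f\le C$ on $D$.*

*(ii) Every local minimizer $x$ of (1.1) is part of a solution $(x,\lambda)$ of (1.2)-(1.3).*

*(iii) If $p=1$, then $f$ is convex.*

*Proof.* (i) By independence,
$$S(x)=\sum_w\bar d_w\,\mathbb E\Big[\min_{\pi\in\mathcal P_w}R_\pi(x,\xi)\Big]\le\sum_w\bar d_w\min_{\pi\in\mathcal P_w}\bar R_\pi(x)\le z^T\bar R(x).$$

(ii) The value $f(x)$ is the maximum of $\mathbb E[(x-\lambda(\xi))^TR(x,\xi)]$ over $\lambda(\xi)\in D_\xi$. The maximizers form the polytope $\mathcal S(x)$ defined by (1.3). By Danskin's theorem,
$$0\le f'(x;z-x)=\max_{\lambda\in\mathcal S(x)}G(x,\lambda)^T(z-x)\qquad\text{for all }z\in D.$$
The expression being maximized is affine in $\lambda$ and in $z$. The minimax theorem gives one $\lambda\in\mathcal S(x)$ for which it is nonnegative for all $z\in D$.

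(iii) In this case $C$ is convex and $S$ is concave. ∎

The next proposition is a quantitative form, for our costs, of the deterministic result in [10].

**PROPOSITION 2.2.** *Let Assumption 2.1 hold with deterministic demands and deterministic constant terms $b_{a0}$. Suppose that $|b_{ak}(\xi)-\bar b_{ak}|\le\epsilon\bar b_{ak}$ for all $a,k,\xi$, where $0\le\epsilon<1$. Then every solution of (1.2)-(1.3) satisfies*
$$f(x)\le\Big(\epsilon+\frac{p\epsilon^2}{1-\epsilon}\Big)C(x).$$

*Proof.* Since $\bar\lambda\in D$, (1.2) gives $\sum_ag_a(\bar y_a-v_a)\ge0$. Adding this sum to $f(x)=\sum_a\mathbb E[r_a\cdot(v_a-y_a)]$ yields
$$f(x)\le\sum_a\Big(\mathbb E[r_a\cdot(\bar y_a-y_a)]+\mathbb E[r_a'\cdot(v_a-y_a)]\,(\bar y_a-v_a)\Big),$$
where $r_a$ and $r'_a$ are evaluated at $(v_a,\xi)$. The constant terms contribute zero.

Fix $a$ and $k\ge1$ with $\bar b_{ak}>0$. Put $s=\bar y_a-v_a$ and $\delta=\bar y_a-\mathbb E[b_{ak}y_a]/\bar b_{ak}$, so that $|\delta|\le\epsilon(v_a+|s|)$. The corresponding monomial contributes $\bar b_{ak}v_a^{k-1}$ times
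$$v_a\delta+ks(\delta-s)\le\epsilon v_a^2+2k\epsilon v_a|s|-k(1-\epsilon)s^2\le\Big(\epsilon+\frac{k\epsilon^2}{1-\epsilon}\Big)v_a^2.$$
Summing over $a$ and $k$ completes the proof. ∎

For $p\ge2$, the gap of a solution cannot in general be bounded by a multiple of $\min_Df$.

**EXAMPLE 2.3.** Let $p\ge2$, $q=1/(4p+4)$ and $0<\delta<1$. One unit of demand uses two parallel links. The first costs $2v^p$ with probability $q$ and $0$ otherwise. The second costs $1+(v/\delta)^p$. For a small flow $s$ on the second link,
$$f(s)=(1-q)s\big(1+(s/\delta)^p\big)+q(1-s)\big(2(1-s)^p-1-(s/\delta)^p\big).$$
Hence $f(0)=q$ and $f'(0)=1/2$, so $0$ is a strict local minimizer. At $s=\delta$ the second link costs $2$ and the first link is always shortest. Thus $f(\delta)\le2\delta$, which is arbitrarily small.

Our lower bounds use the following class of instances. It satisfies Assumption 2.1.

**DEFINITION 2.4.** *A single-risk instance has an acyclic network, deterministic demands, two scenarios $\xi_1,\xi_2$, and costs $t_a+b_a(\xi)v^p$ with $t_a,b_a(\xi)\ge0$. Each $\mathcal P_w$ contains all paths connecting $w$. Only one link, denoted by $U$, has a cost that depends on $\xi$.*

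In the constructions, every OD pair has its own origin, with no entering link, and its own destination, with no leaving link. To *join* one object to another is to add a link of zero cost from the end of the first to the start of the second. A pair is *captive* on a link $a$ if its origin is joined only to $a$ and its destination is joined only from $a$.

A *grid* consists of links $a_{ij}$, where $a_{ij}$ is joined to $a_{i,j+1}$ and $a_{i+1,j}$ whenever these exist. Neither index decreases along a path. Hence the only path from the start of a row to its end is that row, and the same holds for columns.

## 3. Efficiency of the solutions.

In this section, we bound $C(x)/C^*$ and show that the bounds cannot be improved. The upper bounds use link-by-link inequalities in the manner of [6, 12, 13]. Part (ii) below is a direct adaptation of that argument, while part (i) must also control the recourse term in (2.1).

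**THEOREM 3.1.** *Let Assumption 2.1 hold.*

*(i) Every solution of (1.2)-(1.3) satisfies $C(x)\le\kappa_pC^*$.*

*(ii) Every $x\in D$ satisfies $C(x)\le\alpha_p(C^*+f(x))$. Every global minimizer of (1.1) satisfies $C(x)\le2\alpha_pC^*$.*

*Proof.* Let $z\in D$ satisfy $C(z)=C^*$, and put $u=\Upsilon z$. All costs and derivatives below are evaluated at $(v_a,\xi)$.

(i) By (1.2), $\sum_ag_a(v_a-u_a)\le0$. Since $r_a'\ge0$ and $v_ar_a'\le p\,r_a$, it follows from (2.1) that
$$\sum_a\mathbb E[r_a+v_ar_a'](v_a-u_a)\le\sum_a\mathbb E[r_a'y_a](v_a-u_a)\le p\sum_a\mathbb E[r_ay_a].$$
By (1.3), the last sum is $S(x)$. By Proposition 2.1(i), it is at most $\sum_a\bar r_au_a$. Therefore
$$\sum_{a,k}\bar b_{ak}\big[(k+1)v_a^{k+1}-(k+1+p)v_a^ku_a\big]\le0.\tag{3.1}$$
The arithmetic-geometric mean inequality gives
$$(k+1+p)v_a^ku_a\le kv_a^{k+1}+\Big(1+\frac p{k+1}\Big)^{k+1}u_a^{k+1}.$$
The last coefficient increases with $k$ and equals $\kappa_p$ at $k=p$. Substituting into (3.1) gives $C(x)-\kappa_pC(z)\le0$.

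(ii) For $0\le k\le p$, we have
$$\max_{t\ge0}(t-t^{k+1})\le\max_{0\le t\le1}(t-t^{p+1})=1-1/\alpha_p.$$
Hence $v_a^ku_a\le u_a^{k+1}+(1-1/\alpha_p)v_a^{k+1}$. By Proposition 2.1(i),
$$C(x)-f(x)=S(x)\le\sum_a\bar r_au_a\le C^*+(1-1/\alpha_p)C(x).$$
This is the first assertion. The second follows from $\min_Df\le f(z)\le C^*$. ∎

**THEOREM 3.2.** *Let $\varepsilon>0$.*

*(i) For every $p\ge1$, there is a single-risk instance in which (1.1) has a strict local minimizer $x$ with $C(x)/C^*\ge\kappa_p-\varepsilon$.*

*(ii) For every $p\ge2$, there is a single-risk instance in which (1.1) has a unique global minimizer $x$, and $C(x)/C^*\ge2\alpha_p-\varepsilon$.*

*Proof.* Both parts use one family of networks, with parameters $\zeta\in(0,1)$, $\theta=1-\zeta$, $\tau\in[0,1)$, an integer $N\ge2$, and a large number $\Lambda$.

*Step 1: the network.* Take two grids, each with $N$ rows and two columns. Every link in a first column costs $(v/\theta)^p/N$, and every link in a second column costs $\tau(v/\theta)^p/N$. Join the end of each row to its own *bridge*, a link of cost $v^p$. Each of the $2N$ rows has two OD pairs, and its bridge is joined to both of their destinations.

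- The *residents* have demand $\zeta$. Their origin is joined to the bridge.
- The *visitors* have demand $\theta$. Their origin is joined to the start of the row. They also have a direct link of constant cost $\tau$ to their destination.

Join all these origins to $U$, and join $U$ to the tops of all four columns. Join the bottom of the first column of each grid to the destinations of all residents of the *other* grid. Join the bottom of its second column to the destinations of all visitors of the other grid.

Finally, add a captive pair of demand $1/\Lambda$ on $U$. The link $U$ costs $0$ in $\xi_1$ and $N\Lambda(\Lambda v)^p$ in $\xi_2$. The probability of $\xi_2$ is $1/N$.

The only path avoiding $U$ for residents is their bridge. For visitors, the paths avoiding $U$ are the direct link and their row followed by its bridge. Let $x^0$ send all residents and visitors over their bridges along these paths.

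*Step 2: minimizers avoid $U$.* Let $\phi$ be the noncaptive flow on $U$. Choose $\Lambda$ larger than the cost of every path avoiding $U$, at every feasible flow. In $\xi_2$, only the captive pair then has a shortest path through $U$. Hence
$$f(x)=f_0(x)+\Lambda(1+\Lambda\phi)^p\phi,$$
where $f_0$ is a function of the noncaptive path flows that does not depend on $\Lambda$. Let $L$ be its Lipschitz constant in the $\ell_1$ norm, and require also $\Lambda>2L$.

Moving all noncaptive flow from paths through $U$ to the paths of $x^0$ changes $x$ by $2\phi$ in the $\ell_1$ norm. It decreases $f$ by at least $(\Lambda-2L)\phi$. It therefore suffices to prove strict local, or unique global, minimality of $x^0$ on the face $\phi=0$.

*Step 3: a separable lower bound.* On this face, let $s_j\in[0,1]$ be the fraction of the visitors of row $j$ who use their direct link. The flow $x^0$ corresponds to $s=0$. Row $j$, its bridge and its direct link contribute
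$$(1-\theta s_j)^{p+1}+\theta\tau s_j+\frac{\theta(1+\tau)}N(1-s_j)^{p+1}$$
to $C$. The captive pair contributes $1$ to both $C$ and $S$.

We bound $S$ from above by choosing paths. In $\xi_1$, send residents through $U$ and down the first column of the other grid, and send visitors through $U$ and down its second column. The total cost is $(\zeta+\theta\tau)\sum_j(1-s_j)^p$. In $\xi_2$, send residents over their bridges and visitors along their direct links. This gives
$$f(x)\ge\sum_{j=1}^{2N}h_N(s_j),\tag{3.2}$$
where
$$h(s)=(1-\theta s)^{p+1}+\theta\tau s-(\zeta+\theta\tau)(1-s)^p,$$
$$h_N(s)=h(s)+\frac1N\Big[\theta(1+\tau)(1-s)^{p+1}+(\zeta+\theta\tau)(1-s)^p-\zeta(1-\theta s)^p-\theta\tau\Big].$$

Equality holds in (3.2) at $x^0$. Indeed, every path for residents contains a bridge or a whole first column, and so costs at least $1$. Every path for visitors contains a direct link, a bridge, or a link from each row of a grid, and so costs at least $\tau$. The chosen paths attain these values.

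As $N\to\infty$, $h_N\to h$ in $C^1[0,1]$. For large $N$, we conclude the following.

- If $h'(0)>0$, then $x^0$ is a strict local minimizer.
- If also $h(s)>h(0)$ on $(0,1]$, then $(h(s)-h(0))/s$ has a positive lower bound there. The same holds for $h_N$, so $x^0$ is the unique global minimizer.

Comparing $x^0$ with the flow $s_j\equiv1$ also gives
$$\frac{C(x^0)}{C^*}\ge\frac{2N}{2N(\zeta^{p+1}+\theta\tau)+1}\longrightarrow\frac1{\zeta^{p+1}+\theta\tau}.\tag{3.3}$$

*Step 4: proof of (i).* Take $\tau=0$. Then $h'(0)=(2p+1)\zeta-(p+1)$, which is positive for $\zeta>(p+1)/(2p+1)$. As $\zeta$ decreases to this value, the limit in (3.3) tends to $\kappa_p$.

*Step 5: proof of (ii).* Take $\zeta=(p+1)^{-1/p}$. Since $2^p>p+1$, we have $\theta<1/2$. Since $(1+\frac1{p+1})^p<3\le p+1$, we have $\theta>\zeta/(p+1)=\zeta^{p+1}$. Define $\tau_0\in(0,1/2)$ by $2\theta\tau_0=\theta-\zeta^{p+1}$, and take $\tau\in(\tau_0,1)$. Then
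$$h(1)-h(0)=2\theta(\tau-\tau_0)>0,\qquad h'(1)=-\theta(1-\tau)<0.\tag{3.4}$$

If $p=2$, then $h''\le6\theta^2-2\zeta<0$. If $p\ge3$, then $h''(s)$ has the sign of
$$(p+1)\theta^2-(p-1)(\zeta+\theta\tau)\frac{(1-s)^{p-2}}{(1-\theta s)^{p-1}}.$$
The fraction is strictly decreasing, because $(p-1)\theta<p-2$ makes its logarithmic derivative negative.

In both cases, $h'$ first decreases strictly and then increases, where either interval may be empty. By (3.4), $h'$ is positive somewhere and is negative on the second interval. Hence $h'(0)>0$, and $h'$ changes sign exactly once. Together with $h(1)>h(0)$, this proves $h(s)>h(0)$ on $(0,1]$.

As $\tau\downarrow\tau_0$, the limit in (3.3) tends to
$$\frac2{\theta+\zeta^{p+1}}=\frac2{1-p\zeta/(p+1)}=2\alpha_p.\qquad∎$$

By Proposition 2.1(ii), the minimizers in Theorem 3.2 are parts of solutions of the SVI. For $p=1$, the minimizer in part (i) is global by Proposition 2.1(iii). This establishes the last two rows of Table 1.

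*Remark 3.3.* The bound $2\alpha_pC^*$ holds whenever $f(x)\le C^*$. A minimizer of the convex function $C$ has this property. Hence a method that starts there and never increases $f$ keeps the bound at every iterate, without finding a global minimizer of $f$. By Theorem 3.2(i), a zero SVI residual alone guarantees only $\kappa_pC^*$.

*Remark 3.4.* Suppose that independence in Assumption 2.1 is replaced by $d(\xi)\le\sigma\bar d$ for all $\xi$. Then $S(x)\le\sigma z^T\bar R(x)$, and the proof of Theorem 3.1(i) gives the factor $(1+\sigma p/(p+1))^{p+1}$.

## 4. Complexity with one uncertain link.

The instances in Theorem 3.2 have a rare and severe disruption. Under the small perturbations of Proposition 2.2, Theorem 3.1(ii) gives a factor close to $\alpha_p$. In this section, we show that computational hardness appears even under such small perturbations.

Fix $p\ge2$ and a rational $\epsilon>0$. Let $\mathcal I(p,\epsilon)$ be the class of single-risk instances, with rational data written in binary, in which

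- the two scenarios are equally likely;
- every OD pair has at most two paths;
- $b_U(\xi_1)\le b_U(\xi_2)\le(1+\epsilon)b_U(\xi_1)$.

### 4.1. Minimizing the expected gap.

**THEOREM 4.1.** *For every fixed $p\ge2$, rational $\epsilon>0$ and integer $\ell\ge1$, it is NP-hard to find, for an instance in $\mathcal I(p,\epsilon)$, a flow $x\in D$ with $f(x)\le2^{|\mathcal A|^\ell}\min_Df$.*

*Proof.* We reduce from the NP-complete exact cover problem [9]. Given nonempty sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, it asks for $u\in\{0,1\}^n$ with $\sum_{i\in I_j}u_i=1$ for all $j$. For an integer $\Lambda\ge1$, put
$$M_1=\frac{n+16\Lambda np2^p}{\epsilon},\qquad M_2=(1+\epsilon)M_1,\qquad W=1+32\Lambda+16pM_2.$$

Take two grids with $n$ rows and $m$ columns. In both, $a_{ij}$ costs $v^p$ if $i\in I_j$ and $0$ otherwise. There are two kinds of OD pairs.

- *Selector* $i$ has demand $1$ and uses row $i$ of either grid. Denote its flow in the first grid by $u_i$.
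- Each of the $2m$ columns has a *tester* with demand $W$. It uses either $U$, or its column preceded by a link of constant cost. For column $j$, this constant is $M_2-1$ in the first grid and $M_2-|I_j|+1$ in the second.

The link $U$ lies outside the grids and costs $M_k(v/(2mW))^p$ in $\xi_k$. This instance belongs to $\mathcal I(p,\epsilon)$. The number $2f(x)$ is the sum, over OD pairs and scenarios, of the nonnegative gaps $\sum_{\pi\in\mathcal P_w}x_\pi(R_\pi-\min_{\pi'\in\mathcal P_w}R_{\pi'})$.

Suppose that $u$ is an exact cover. Route the selectors accordingly and put all testers on $U$. Every column path then costs $M_2$, so the testers have zero gap. Every row costs at most $m$. Thus $\min_Df\le nm$.

Conversely, suppose that $f(x)<\Lambda$. In $\xi_1$, a column path costs at least $M_2-n-M_1=16\Lambda np2^p$ more than $U$. Hence each tester sends at most $1/(8np2^p)$ down its column. This flow raises the cost of that column by at most $1/16$.

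Each tester therefore sends at least $W-1\ge32\Lambda$ over $U$. In $\xi_2$, the cost of $U$ is at least $M_2(1-p/W)\ge M_2-1/16$. Since every gap is less than $2\Lambda$, no column path is cheaper than $U$ by more than $1/16$. Combining these three estimates gives, for every $j$,
$$\sum_{i\in I_j}u_i^p\ge\frac34,\qquad\sum_{i\in I_j}(1-u_i)^p\ge|I_j|-\frac54.$$
For $p\ge2$ and $0\le t\le1$, we have $t^p\le t-t(1-t)$. Consequently,
$$\Big|\sum_{i\in I_j}u_i-1\Big|+\sum_{i\in I_j}u_i(1-u_i)\le\frac14.$$
Rounding $u_i$ to a nearest integer changes it by at most $2u_i(1-u_i)$. Each rounded sum is thus an integer within $1/2$ of $1$, and the rounded vector is an exact cover.

The number of links does not depend on $\Lambda$. Taking $\Lambda=2nm\cdot2^{|\mathcal A|^\ell}$, which has polynomially many bits, completes the reduction. ∎

### 4.2. Solving the SVI.

For deterministic demands and $\eta>0$, call $(x,\lambda)$ an *$\eta$-solution* if $x,\lambda(\xi)\in D$ and
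$$G(x,\lambda)^T(x-z)\le\eta,\qquad R(x,\xi)^T(\lambda(\xi)-z)\le\eta\qquad\text{for all }z\in D,\ \xi\in\Xi_\nu.\tag{4.1}$$
Such pairs always exist by Proposition 2.1(ii). We measure the difficulty of finding one by the class CLS of total search problems, which equals PPAD $\cap$ PLS [7].

Fearnley, Goldberg, Hollender and Savani [8] proved that the following problem is CLS-complete. Given a rational symmetric matrix $Q$, a rational vector $c$ and a rational $\delta>0$, all in binary, find $u\in[0,1]^n$ such that, for every $i$,
$$u_i>0\ \Rightarrow\ (Qu+c)_i\le\delta,\qquad u_i<1\ \Rightarrow\ (Qu+c)_i\ge-\delta.\tag{4.2}$$

**THEOREM 4.2.** *For every fixed $p\ge2$ and rational $\epsilon>0$, it is CLS-hard to find an $\eta$-solution of (1.2)-(1.3), given an instance in $\mathcal I(p,\epsilon)$ and a tolerance $\eta>0$ in binary.*

*Proof.* We reduce from (4.2). Constants in $O(\cdot)$ depend only on $p$.

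*Step 1: a bipartite objective.* We use the standard device of duplicating variables. Put $K=1+\sum_{i,j}|Q_{ij}|$, $\mathbf u=(u,\tilde u)$, $\mathbf c=(c,c)$ and
$$F(\mathbf u)=u^TQ\tilde u+K\|u-\tilde u\|^2+\mathbf c^T\mathbf u.$$
Suppose that $\mathbf u\in[0,1]^{2n}$ satisfies, for some $0<\eta_1\le1$,
$$\nabla F(\mathbf u)^T(\mathbf u-\mathbf z)\le\eta_1\qquad\text{for all }\mathbf z\in[0,1]^{2n}.\tag{4.3}$$
The choice $\mathbf z=(\tilde u,u)$ gives $(u-\tilde u)^T(4KI-Q)(u-\tilde u)\le\eta_1$, so $\|u-\tilde u\|\le\sqrt{\eta_1}$. The choice $\mathbf z=(z,\tilde u)$ then gives
$$(Qu+c)^T(u-z)\le\eta_1+3K\sqrt{n\eta_1}=:\eta_2^2\qquad\text{for all }z\in[0,1]^n.$$

If $(Qu+c)_i>\eta_2$, then $u_i\le\eta_2$, and we round $u_i$ to $0$. If $(Qu+c)_i<-\eta_2$, then $u_i\ge1-\eta_2$, and we round it to $1$. The resulting vector satisfies (4.2) as soon as $(1+K)\eta_2\le\delta$. It therefore suffices to solve (4.3) for a suitable $\eta_1$ with polynomially many bits.

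*Step 2: the network.* Take a grid with $n+1$ rows and $n+1$ columns. Call its first $n$ rows and first $n$ columns *streets*, and index them by the components of $u$ and $\tilde u$, respectively. For a grid link $a$, let $k_a\le2$ be the number of streets through it, and let $s_a$ be the sum of their variables. There are rational numbers $\gamma_a$ with
$$F(\mathbf u)=\frac12\sum_a\gamma_as_a^2+\mathbf c^T\mathbf u.$$
Indeed, the coefficient of $u_i\tilde u_j$ determines $\gamma_{a_{ij}}$. The last link of each street belongs to no other street, and adjusts the coefficient of its squared variable.

Let $0<\eta\le1$ and $V=1/\eta$. Put $W_a=8V/(p-1)$ if $\gamma_a<0$, and $W_a=0$ otherwise. Give the grid link $a$ the cost $r_a(v)=|\gamma_a|v^p/(2pV^{p-1})$, and define
$$m_a(s)=r_a(V+s)+r_a'(V+s)\Big(s-\frac{k_a+W_a}2\Big).$$
For $0\le s\le3$, differentiation gives
$$m_a'(s)=|\gamma_a|(1+\eta s)^{p-1}+\frac{(p-1)|\gamma_a|\eta}2(1+\eta s)^{p-2}\Big(s-\frac{k_a+W_a}2\Big)=\gamma_a+O(|\gamma_a|\eta).\tag{4.4}$$

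Write $a\in i$ if $a$ lies on street $i$. Set
$$T_i=\mathbf c_i-\sum_{a\in i}m_a(0),\qquad\Omega=1+\max_i|T_i|+(p+1)\sum_ar_a(V+W_a+2),$$
$$M=6\Omega(1+2/\epsilon),\qquad d_0=2n+\sum_aW_a,\qquad V_0=2^{p+1}pMd_0/\eta.$$
The link $U$ lies outside the grid. It costs $(M-6\Omega)(v/V_0)^p$ in $\xi_1$ and $(M+6\Omega)(v/V_0)^p$ in $\xi_2$. The ratio of these coefficients is $1+\epsilon$. The OD pairs are as follows.

- (a) For each street $i$, a pair of demand $1$ uses either $U$, or that street preceded by a link of constant cost $M+T_i$.
- (b) For each $a$ with $W_a>0$, a pair of demand $W_a$ uses either $U$, or $a$ preceded by a link of constant cost $M+3\Omega$.
- (c) Each grid link has a captive pair of demand $V$, and $U$ has one of demand $V_0$.

This instance belongs to $\mathcal I(p,\epsilon)$.

*Step 3: the $\eta$-solutions.* Every feasible flow on $U$ lies in $[V_0,V_0+d_0]$. On this interval, $d_0r_U'\le\eta/2$. Hence the cost of $U$ is within $\eta$ of $M-6\Omega$ in $\xi_1$ and of $M+6\Omega$ in $\xi_2$, and $|g_U-M|\le\eta$.

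Every feasible flow on a grid link $a$ is at most $V+W_a+2$. Hence the sum of $|g_a|$ over the grid is at most $\Omega$. The grid paths of type (a) have costs in $[M-\Omega,M+\Omega]$, and those of type (b) have costs in $[M+3\Omega,M+4\Omega]$.

For pairs of types (a) and (b), it follows that $U$ is shorter by at least $1$ in $\xi_1$ and longer by at least $1$ in $\xi_2$. For a pair of type (b), the component of $G$ on its grid path exceeds $g_U$ by at least $2\Omega-1\ge1$.

Let $(x,\lambda)$ be an $\eta$-solution. By (4.1), each $\lambda(\xi)$ puts at most $\eta$ on the longer paths, and $x$ puts at most $\eta$ on the grid paths of type (b). Let $\mathbf u$ consist of the flows that $x$ puts on the grid paths of type (a). For every grid link,
$$0\le v_a-V-s_a\le\eta,\qquad\Big|\bar y_a-V-\frac{k_a+W_a}2\Big|\le\eta.$$
Since $r'_a(v_a)=O(|\gamma_a|)$, (2.1) and (4.4) give
$$g_a=m_a(0)+\gamma_as_a+O(|\gamma_a|\eta).$$
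For the pair of street $i$, the difference between the two components of $G$ is therefore
$$M+T_i+\sum_{a\in i}g_a-g_U=\partial_iF(\mathbf u)+O\big((1+\|\gamma\|_1)\eta\big).$$
In the first inequality of (4.1), vary only the flows of type (a). This gives (4.3) with $\eta_1=O(n(1+\|\gamma\|_1)\eta)$. A sufficiently small $\eta$, and all the data above, have polynomially many bits and can be computed in polynomial time. ∎

Thus no algorithm solves (1.2)-(1.3) on $\mathcal I(p,\epsilon)$ in time polynomial in the input size and $\log(1/\eta)$, unless all problems in CLS can be solved in polynomial time. This does not exclude fast local convergence of the kind established in [15].

*Remark 4.3.* BPR costs have $t_a>0$ and $b_a(\xi)>0$, while our constructions use some zero coefficients. Adding a small $\iota>0$ to all coefficients changes $R$, $G$, $C$ and $f$ by $O(\iota)$, uniformly on the feasible sets. In Theorem 3.2, the perturbed problem has a local, respectively global, minimizer near $x^0$, so both constants remain sharp. In Theorems 4.1 and 4.2, an $\iota$ with polynomially many bits changes $f$ by at most $1$ and the left sides of (4.1) by at most $\eta/2$. Both reductions then work after enlarging $\Lambda$ and halving the tolerance.

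## 5. Conclusions.

For polynomial costs with nonnegative coefficients and demands independent of them, we have determined the worst-case expected travel time in the expected gap model. It is $\kappa_pC^*$ for solutions of (1.2)-(1.3), and $2\alpha_pC^*$ for global minimizers of (1.1) when $p\ge2$. For the usual BPR exponent $p=4$, the two factors are about $18.9$ and $4.3$. For $p\ge2$, one slightly uncertain link already makes the SVI CLS-hard at high accuracy and the program NP-hard to approximate. The constructions in sections 3 and 4 use many OD pairs. We do not know the sharp constants, or the complexity, for networks with a single OD pair.
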